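# The Price of a Fixed Mechanism in Locally Private Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In locally private Best-Arm Identification (BAI), all users perturb their rewards with one mechanism, chosen before the experiment starts. Azize, Jourdan, Al Marjani and Basu lower bound the sample complexity in this model through the squared Total Variation distance, and match the bound for Bernoulli rewards. We determine how far their results can be improved for arbitrary rewards in $[0,1]$. First, we construct a $K$-armed instance on which every mechanism, even one designed for that instance, exceeds their lower bound by a factor of order $(\log\log K)^2$. Then, we show that no instance is worse. A single mechanism, which applies Randomised Response to a random telegraph signal, attains this factor on all instances. In comparison, the Convert-To-Bernoulli and Laplace mechanisms can lose a factor of order $K$. As $K\to\infty$, our bounds match up to a universal constant for every privacy budget $\epsilon$. As $\epsilon\to0$, the leading constants coincide, and the worst-case price of fixing the mechanism instead of choosing it adaptively is $\frac{4}{\pi^2}(\log\log K)^2$.

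**Keywords:** local differential privacy, best arm identification, fixed confidence, bounded rewards, interactivity

## 1. Introduction

In BAI with fixed confidence, an agent samples $K$ unknown reward distributions, called arms, until it can name the one with the largest mean with error probability at most $\delta$. Under $\epsilon$-local Differential Privacy (DP), the agent never sees a reward. Each user passes her reward through a perturbation mechanism and reports the output.

Azize et al. (2026) model this problem by a pair $(\mathcal M,\pi)$, where $\mathcal M$ is a mechanism shared by all users and $\pi$ is an adaptive strategy. For any class of distributions, they prove a lower bound that behaves as $\epsilon^{-2}T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)\log(1/\delta)$ for small $\epsilon$. For Bernoulli rewards, they match it up to a constant with the Convert-To-Bernoulli (CTB) mechanism of Ren et al. (2020).

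Their model and their algorithm also cover arbitrary rewards in $[0,1]$. Without privacy, optimal algorithms for this class use the whole reward distribution (Agrawal et al., 2020; Jourdan et al., 2022). With privacy, the mechanism must decide in advance which features of that distribution survive.

**Example 1 (Reliability telemetry).** A developer compares $K$ configurations of an application. The reward is the fraction of a session that runs without interruption. Rewards are close to $1$, and the lost fraction ranges over several orders of magnitude. One configuration may be poor because of rare long interruptions, and another because of frequent short ones. *The most informative question for a user therefore depends on the arm and on the unknown instance. However, the perturbation mechanism is shipped once, with the application.*

Later work sharpens the global DP model for Bernoulli rewards (Jourdan and Azize, 2025; Chen et al., 2026). To our knowledge, it was not known whether the local lower bound can be attained for bounded rewards.

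### 1.1 Contributions

We answer two questions for rewards in $[0,1]$.

*A. By how much can the lower bound be raised when the mechanism is fixed?*

*B. Which fixed mechanism comes closest to it on all instances at once?*

#### 1.1.1 Lower Bounds

Any strategy based on CTB or on Laplace noise can exceed the known lower bound by a factor $\Omega(K)$ (Proposition 4). We then construct one instance on which every mechanism exceeds it by a factor $\Omega((\log\log K)^2)$ (Theorem 5). A worst-case loss of the same order remains if the mechanism varies with the round or with the arm (Proposition 7).

#### 1.1.2 Algorithm Design

We propose Telegraph Randomised Response (TRR). It places a random sign on each order of magnitude of $1-x$, where $x$ is the reward, and privatises the sign found at the user's own reward. The signs are correlated at all length scales. We combine TRR with a generic strategy, Plan-And-Verify.

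#### 1.1.3 Upper Bounds

On every instance, TRR loses a factor $O((\log\log K)^2)$, and its leading constant matches our lower bound as $\epsilon\to0$. A variant gives the right dependence on large $\epsilon$ (Theorem 11). Adaptively chosen mechanisms lose no factor growing with $K$, so the loss is caused by fixing the mechanism (Corollary 12).

### 1.2 Outline

Section 2 gives the background and the main theorem. Section 3 presents the lower bounds, and Section 4 the algorithms and upper bounds. Complete proofs are in the appendices.

## 2. Local Differential Privacy and Best-Arm Identification

Logarithms are natural. For a distribution $\kappa$ on $[0,1]$, we write $m(\kappa)$ for its mean and $\kappa(h)$ for the expectation of a function $h$. The point mass at $x$ is $\langle x\rangle$. We set $\ell_K\triangleq\log\log K$ and $\theta\triangleq\tanh(\epsilon/2)$.

### 2.1 Background: Local Differential Privacy

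A mechanism $\mathcal M$ is a Markov kernel from $[0,1]$ to an arbitrary output space. It is *$\epsilon$-local DP* if $\mathcal M(E\mid x)\le e^\epsilon\mathcal M(E\mid x')$ for all events $E$ and inputs $x,x'$. We write $\kappa^{\mathcal M}$ for the law of the output when the input has law $\kappa$.

For any $\varphi:[0,1]\to[-1,1]$, reporting a random sign with mean $\theta\varphi(x)$ is $\epsilon$-local DP. This is Randomised Response (Warner, 1965), and CTB is the case $\varphi(x)=2x-1$. By Pinsker's inequality, the laws of two random signs with means $y$ and $y'$ satisfy
$$\mathrm{KL}\ge (y-y')^2/2. \tag{1}$$
In the other direction, every $\epsilon$-local DP mechanism satisfies
$$\mathrm{KL}(\kappa^{\mathcal M}\|\lambda^{\mathcal M})\le\tfrac12(e^\epsilon-1)^2\,\mathrm{TV}(\kappa,\lambda)^2. \tag{2}$$
This is a one-sided form of an inequality of Duchi et al. (2013); see Appendix B.

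### 2.2 Background: Best-Arm Identification with Fixed Confidence

An *instance* $\boldsymbol\nu=(\nu_a)_{a\in[K]}$ consists of $K\ge2$ distributions on $[0,1]$, with means $\mu_a\in(0,1)$ and a unique best arm $a^\star$. Let $\mu^\star=\mu_{a^\star}$ and $\Delta_b=\mu^\star-\mu_b$.

At round $t$, the strategy selects an arm $a_t$ and receives a report drawn from $\nu_{a_t}^{\mathcal M}$. It stops after $\tau_\delta$ reports, of which $N_a$ come from arm $a$. The pair $(\mathcal M,\pi)$ is *$\delta$-correct* if, on every instance, it stops and recommends the best arm with probability at least $1-\delta$. Throughout, $\delta\in(0,1/2.4)$ and $L_\delta\triangleq\log(1/(2.4\delta))$.

**Lemma 1 (Kaufmann et al., 2016, Lemma 1).** *If $(\mathcal M,\pi)$ is $\delta$-correct, $\mathbb E_{\boldsymbol\nu}[\tau_\delta]<\infty$, and the instances $\boldsymbol\nu,\boldsymbol\lambda$ have different best arms, then*
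$$\sum_a\mathbb E_{\boldsymbol\nu}[N_a]\,\mathrm{KL}(\nu_a^{\mathcal M}\|\lambda_a^{\mathcal M})\ge L_\delta .$$

The same chain-rule proof applies when the mechanism $\mathcal M_t$ changes between rounds. The left side is then $\mathbb E_{\boldsymbol\nu}\sum_{t\le\tau_\delta}\mathrm{KL}(\nu_{a_t}^{\mathcal M_t}\|\lambda_{a_t}^{\mathcal M_t})$.

Let $\Sigma_K$ be the probability simplex and $\mathrm{Alt}(\boldsymbol\nu)$ the set of instances with another best arm. Define
$$T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)^{-1}\triangleq\max_{w\in\Sigma_K}\ \inf_{\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\nu)}\ \sum_a w_a\mathrm{TV}(\nu_a,\lambda_a)^2. \tag{3}$$
The infimum does not change if $\boldsymbol\lambda$ ranges over all vectors of distributions with $m(\lambda_b)\ge m(\lambda_{a^\star})$ for some $b\ne a^\star$. Indeed, these are the TV limits of elements of $\mathrm{Alt}(\boldsymbol\nu)$. Since $|m(\kappa)-m(\lambda)|\le\mathrm{TV}(\kappa,\lambda)\le1$, we have $1\le T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)<\infty$.

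Azize et al. (2026, Section 3.1) prove that $\mathbb E_{\boldsymbol\nu}[\tau_\delta]\ge T^\star_\ell(\boldsymbol\nu;\epsilon)L_\delta$. Their $T^\star_\ell$ is given by (3) with $\mathrm{TV}^2$ replaced by $\min\{\mathrm{KL},c(\epsilon)\mathrm{TV}^2\}$, where $c(\epsilon)=\min\{4,e^{2\epsilon}\}(e^\epsilon-1)^2$. Pinsker's inequality gives
$$\frac{T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)}{c(\epsilon)}\le T^\star_\ell(\boldsymbol\nu;\epsilon)\le\frac{T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)}{\min\{2,c(\epsilon)\}}. \tag{4}$$

### 2.3 Problem Statement: Fixed and Interactive Mechanisms

Let $T_{\mathrm{fix}}(\boldsymbol\nu;\epsilon)$ be the infimum of $\limsup_{\delta\to0}\mathbb E_{\boldsymbol\nu}[\tau_\delta]/\log(1/\delta)$ over all families of $\delta$-correct $\epsilon$-local DP pairs. The mechanism in this infimum may be tailored to $\boldsymbol\nu$ and $\delta$. Let $T_{\mathrm{int}}(\boldsymbol\nu;\epsilon)$ be the same infimum when the strategy may choose each user's mechanism from the earlier reports.

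By (4), the possible improvement of the known lower bound is measured by
$$\rho_K(\epsilon)\triangleq\sup_{\boldsymbol\nu}\frac{T_{\mathrm{fix}}(\boldsymbol\nu;\epsilon)}{T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)},$$
where the supremum is over $K$-armed instances.

**Theorem 2 (Main result).** *For every $\epsilon>0$, as $K\to\infty$,*
$$\frac{2}{\pi^2}\max\Big\{e^{-\epsilon},\frac14\Big\}-o(1)\ \le\ \frac{\sinh^2(\epsilon/2)\,\rho_K(\epsilon)}{(\log\log K)^2}\ \le\ \min\Big\{\frac{2}{\pi^2}\cosh^2\frac\epsilon2,\ 9\Big\}+o(1).$$
*The upper bound is achieved with a mechanism that depends only on $K$ and $\epsilon$.*

Both constants tend to $2/\pi^2$ as $\epsilon\to0$. Theorem 2 follows from Theorems 5 and 11.

## 3. Lower Bounds on the Expected Sample Complexity

### 3.1 Ramps and the Limits of Existing Mechanisms

For $\eta\in(0,1]$, define the *ramp* $h_\eta(x)\triangleq\min\{(1-x)/\eta,1\}$. It satisfies
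$$m(\lambda)\ge u\ \Longrightarrow\ \lambda(h_\eta)\le(1-u)/\eta. \tag{5}$$
A *certificate* for $\boldsymbol\nu$ consists of a level $u\in(0,1)$, scales $\eta_b\in(0,1]$ and positive margins $g_a$ such that
$$g_{a^\star}\le\mu^\star-u,\qquad g_b\le\nu_b(h_{\eta_b})-(1-u)/\eta_b\quad\text{for all }b\ne a^\star.$$
Its *cost* is $\sum_ag_a^{-2}$.

**Lemma 3.** *(a) If $m(\kappa)<u<1$, then*
$$d(\kappa,u)\triangleq\inf_{m(\lambda)\ge u}\mathrm{TV}(\kappa,\lambda)=\max_{\eta\in(0,1]}\Big\{\kappa(h_\eta)-\frac{1-u}{\eta}\Big\}.$$
*(b) $T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)$ is at most the cost of any certificate for $\boldsymbol\nu$.*

Part (a) is the usual trimming argument: the cheapest way to raise a mean is to move the lowest rewards to $1$. The best scale $\eta$ depends on the arm. CTB only measures the ramp with $\eta=1$, and this can be very costly.

**Proposition 4.** *For every $K\ge2$, there is an instance on which every $\delta$-correct pair using CTB, or additive Laplace noise of scale $1/\epsilon$, satisfies*
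$$\mathbb E_{\boldsymbol\nu}[\tau_\delta]\ge\frac{K-1}{10\,(e^\epsilon-1)^2}\,T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)\,L_\delta .$$

The instance is not Bernoulli, so this does not conflict with the guarantees of Azize et al. (2026).

### 3.2 An Instance That Is Hard for Every Mechanism

**Theorem 5.** *For every large enough $K$, there is a $K$-armed instance $\boldsymbol\nu$ such that, for all $\epsilon>0$, all $\delta$ and all $\delta$-correct $\epsilon$-local DP pairs,*
$$\mathbb E_{\boldsymbol\nu}[\tau_\delta]\ge\Big(\frac2{\pi^2}-o(1)\Big)\frac{\max\{e^{-\epsilon},1/4\}}{\sinh^2(\epsilon/2)}\,\ell_K^2\,T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)\,L_\delta .$$
*The $o(1)$ term depends only on $K$. The bound remains true with $T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)$ replaced by the cost of some certificate for $\boldsymbol\nu$.*

The construction uses pairs of distributions that lie on the two sides of a cut in logarithmic scale. Fix an integer $N\ge4$ and set
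$$W=\lceil N/\log N\rceil,\qquad J=N+2W,\qquad x_i=1-N^{-i}\quad(1\le i<J),$$
$$c_k=\frac1{k-1/2}-\frac1W\quad(1\le k\le W),\qquad H=\sum_{k=1}^W c_k .$$
For each cut $s\in S\triangleq\{W,\dots,W+N-1\}$, let
$$\alpha_s=\frac1H\sum_{k=1}^Wc_k\langle x_{s+1-k}\rangle,\qquad \beta_s=\frac1H\sum_{k=1}^Wc_k\langle x_{s+k}\rangle .$$
Each pair has disjoint supports. Nevertheless, no mechanism separates most pairs well.

**Lemma 6 (Average contraction).** *For $p_s\in(0,1]$, let $\kappa_s=(1-p_s)\langle1\rangle+p_s\alpha_s$ and $\lambda_s=(1-p_s)\langle1\rangle+p_s\beta_s$. Let $\Lambda\triangleq\pi^2(1+2W/N)/\log^2W$. Every $\epsilon$-local DP mechanism satisfies*
$$\frac1N\sum_{s\in S}\frac{\mathrm{KL}(\kappa_s^{\mathcal M}\|\lambda_s^{\mathcal M})}{p_s^2}\le\frac\Lambda2\sinh^2\Big(\frac\epsilon2\Big)\min\Big\{e^\epsilon,\frac4{1-\max_sp_s}\Big\}.$$

*Proof sketch of Theorem 5.* The instance contains many arms with law $\kappa_s$ for each $s$. We choose $p_s$ so that one best mean lies between $m(\kappa_s)$ and $m(\lambda_s)$ for all $s$ simultaneously. We take the number of arms of type $s$ proportional to $p_s^2$, so that all types contribute equally to the complexity. Lemmas 1 and 6 then give a loss of order $\log^2N$. With $K$ arms, we can take $N=(\log K)^{1-o(1)}$. See Appendix C.3.

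*Two privacy regimes.* For small $\epsilon$, (4) gives $T^\star_\ell\approx\epsilon^{-2}T^\star_{\mathrm{TV}^2}$, and Theorem 5 raises this by the factor $\frac8{\pi^2}\ell_K^2$. For large $\epsilon$ the factor is smaller, but it still diverges with $K$. Hence there is no privacy budget at which a fixed mechanism is always within a constant of $T^\star_\ell$.

Varying the mechanism along a preset schedule does not remove the loss.

**Proposition 7.** *Suppose that the $\epsilon$-local DP mechanism depends only on the round, or only on the selected arm, according to a rule fixed in advance that may depend on $\delta$. For large enough $K$, there is a finite set $\mathcal V$ of $K$-armed instances on which every such $\delta$-correct algorithm satisfies*
$$\liminf_{\delta\to0}\ \max_{\boldsymbol\nu\in\mathcal V}\frac{\mathbb E_{\boldsymbol\nu}[\tau_\delta]}{T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)\log(1/\delta)}\ge\Big(\frac8{\pi^2}-o(1)\Big)\frac{\ell_K^2}{(e^\epsilon-1)^2}.$$

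*Relation to earlier results.* Interaction is known to help in the local model (Kasiviswanathan et al., 2011). Non-interactive lower bounds have been derived from margin complexity (Daniely and Feldman, 2019) and factorisation norms (Edmonds et al., 2020, 2022). The closest result is that of Edmonds et al. (2020): estimating all $n$ threshold queries non-interactively takes $\Omega(\log^2n)$ users. Forster et al. (2003) showed that $n$ thresholds have optimal margin $(1+o(1))\pi/(2\log n)$, which is the source of $\pi^2$ here.

Lemma 6 combines these ideas with explicit constants. What is new is the connection to BAI, where the task involves only means. One instance forces a mechanism to resolve about $\log K$ thresholds at once, and Section 4 shows that no instance requires essentially more.

## 4. Matching Upper Bounds

### 4.1 The Perturbation Mechanism

For $\xi\in(0,1/2]$, define the grid
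$$G=1+\Big\lceil\frac{\log K}{\log(1+\xi)}\Big\rceil,\qquad\eta_i=(1+\xi)^{-i}\quad(0\le i<G),\qquad\eta_G=0 .$$
Thus $\eta_{G-1}\le1/K$. To *round* a reward $x$, draw an index $I$ among the two grid points adjacent to $1-x$, so that $\mathbb E[\eta_I]=1-x$.

**Algorithm 1: Telegraph Randomised Response (TRR).** *Input:* a reward $x\in[0,1]$.

1. With probability $\xi$, report the output of CTB, marked as such, and halt.
2. Draw $R\in[1/G,1]$ with density $1/(R\log G)$.
3. Draw a uniform sign $f_0$. For $i=1,\dots,G$, set $f_i=-f_{i-1}$ with probability $(1-e^{-R})/2$, and $f_i=f_{i-1}$ otherwise.
4. Round $x$ to an index $I$. Report $f=(f_0,\dots,f_G)$ and a random sign with mean $\theta f_I$.

The branch and the path $f$ are independent of $x$. Given them, the report is a Randomised Response, so TRR is $\epsilon$-local DP.

**Lemma 8.** *Let $\Gamma^2\triangleq\log G\,(\log G+43)/\pi^2$. For all $z\in\mathbb R^{G+1}$ and $0\le k<G$,*
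$$\Big(\sum_{i\le k}z_i\Big)^2\le\Gamma^2\,\mathbb E\Big[\Big(\sum_{i=0}^Gz_if_i\Big)^2\Big].$$

*Algorithmic intuition.* Mixing telegraph signals with log-uniform rates is a classical model of noise whose power spectrum decays as the inverse of the frequency (van der Ziel, 1950; McWhorter, 1957). This spectrum makes all thresholds equally visible, with the same constant as in Lemma 6. Since the signal takes only the values $\pm1$, Randomised Response uses the full privacy budget on it.

*Remark.* Azize et al. (2026) also require that perturbation preserves the identity of the best arm. To meet this, encode a CTB report as $\pm1$. Encode any other report as its own integer, at least $2$, multiplied by an independent fair sign. The encoded report has mean $\xi\theta(2\mu_a-1)$, which increases with $\mu_a$. Our lower bounds do not use this requirement.

### 4.2 The Plan-And-Verify Strategy

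The strategy works with any finite *menu* of $\epsilon$-local DP mechanisms, each having at most $Z<\infty$ outputs. A fixed mechanism is a menu with one element. The design is standard: it plans from an estimate (Chernoff, 1959), verifies a candidate (Karnin, 2016), and uses the test of Hoeffding (1965).

A *plan* consists of a candidate arm $a$, a level $u\in(0,1)$, and a mechanism $\mathcal M_b$ from the menu for each arm $b$. For a law $Q$ on the outputs of $\mathcal M_b$, let
$$D_b(Q)\triangleq\inf_\lambda\mathrm{KL}(Q\|\lambda^{\mathcal M_b}).$$
The infimum is over $m(\lambda)\le u$ if $b=a$, and over $m(\lambda)\ge u$ otherwise. The *value* of the plan at $(Q_b)_b$ is $(\sum_b1/D_b(Q_b))^{-1}$, with $1/0=\infty$. Let $V^\star(\boldsymbol\nu)$ be the supremum over plans of the value at $Q_b=\nu_b^{\mathcal M_b}$.

**Algorithm 2: Plan-And-Verify.** For phases $k=1,2,\dots$, set $L=k\log(2/\delta)$ and use fresh reports as follows.

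1. Collect $\lceil\sqrt L\rceil$ reports for each arm and each mechanism in the menu.
2. Select a plan whose value at the empirical laws is within $1/L$ of the supremum.
3. For each arm $b$, collect new reports through $\mathcal M_b$. Let $\hat Q_{b,n}$ be the empirical law of the first $n$. The arm *passes* as soon as $nD_b(\hat Q_{b,n})\ge L+(Z+2)\log(n+1)$. Abandon the arm if it has not passed after $\lceil L^2\rceil$ reports.
4. If all arms pass, stop and recommend the candidate.

**Lemma 9.** *If $V^\star(\boldsymbol\nu)>0$ on every instance, then Plan-And-Verify is $\delta$-correct and*
$$\limsup_{\delta\to0}\frac{\mathbb E_{\boldsymbol\nu}[\tau_\delta]}{\log(1/\delta)}\le\frac1{V^\star(\boldsymbol\nu)}.$$

### 4.3 Expected Sample Complexity

The next lemma reduces BAI to the $G$ ramps of the grid. The optimal scale in Lemma 3 can be arbitrarily small. However, scales below $1/K$ are never needed, because the cost of ignoring them is covered by the cost of locating the best mean.

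**Lemma 10.** *Let $A,B>0$. Suppose that the menu contains*

*(i) a mechanism with $\mathrm{KL}(\kappa^{\mathcal M}\|\lambda^{\mathcal M})\ge A\,(m(\kappa)-m(\lambda))^2$ for all $\kappa,\lambda$;*

*(ii) for each $j<G$, a mechanism with $\mathrm{KL}(\kappa^{\mathcal M}\|\lambda^{\mathcal M})\ge B\,(\kappa(h_{\eta_j})-\lambda(h_{\eta_j}))^2$ for all $\kappa,\lambda$.*

*Then, on every instance,*
$$\frac1{V^\star(\boldsymbol\nu)}\le\Big[\frac1B\Big(\frac{(1+\xi)^2}{1-\xi}+\frac{16}{K\xi}\Big)+\frac{16}{A\xi}\Big]\,T^\star_{\mathrm{TV}^2}(\boldsymbol\nu).$$

**Theorem 11.** *Let $\xi=\max\{4,\ell_K\}^{-1/2}$. TRR with Plan-And-Verify is $\epsilon$-local DP and $\delta$-correct. On every instance,*
$$\limsup_{\delta\to0}\frac{\mathbb E_{\boldsymbol\nu}[\tau_\delta]}{\log(1/\delta)}\le\Big(\frac2{\pi^2}+o(1)\Big)\coth^2\Big(\frac\epsilon2\Big)\,\ell_K^2\,T^\star_{\mathrm{TV}^2}(\boldsymbol\nu),$$
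*where the $o(1)$ term depends only on $K$. For each $\epsilon$ and all large enough $K$, a second fixed mechanism achieves the bound $9\,\ell_K^2\,T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)/\sinh^2(\epsilon/2)$ on every instance.*

*Proof sketch.* Rounding preserves the expectation of each ramp of the grid, and each such ramp is a convex combination of thresholds. Lemma 8 therefore gives condition (ii), while the CTB branch gives condition (i). The second mechanism replaces the telegraph signal with a hierarchical histogram (Cormode et al., 2019). See Appendix E.3.

**Corollary 12 (Price of a fixed mechanism).** *On every instance,*
$$\frac{2\,T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)}{(e^\epsilon-1)^2}\le T_{\mathrm{int}}(\boldsymbol\nu;\epsilon)\le27\coth^2\Big(\frac\epsilon2\Big)\,T^\star_{\mathrm{TV}^2}(\boldsymbol\nu).$$
*Moreover, as $K\to\infty$,*
$$\frac{16-o(1)}{\pi^2(e^\epsilon+1)^2}\ \le\ \frac1{\ell_K^2}\sup_{\boldsymbol\nu}\frac{T_{\mathrm{fix}}(\boldsymbol\nu;\epsilon)}{T_{\mathrm{int}}(\boldsymbol\nu;\epsilon)}\ \le\ \frac{(1+o(1))(e^\epsilon+1)^2}{\pi^2}.$$

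*Discussion.* Both constants tend to $4/\pi^2$ as $\epsilon\to0$. The factor $\frac8{\pi^2}\ell_K^2$ of Section 3.2 thus has two sources. A factor $2$ is slack in $c(\epsilon)$. The remaining $\frac4{\pi^2}\ell_K^2$ is the price of fixing the mechanism.

## 5. Conclusion and Perspectives

The table gives the worst-case sample complexity for bounded rewards, in units of $\epsilon^{-2}T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)\log(1/\delta)$, for small $\epsilon$ and large $K$.

| Mechanism | Worst-case factor | Result |
|---|---|---|
| CTB or Laplace | $\Omega(K)$ | Proposition 4 |
| Best fixed mechanism for each instance | $\frac8{\pi^2}(\log\log K)^2$ | Theorem 2 |
| TRR, the same on all instances | $\frac8{\pi^2}(\log\log K)^2$ | Theorems 5 and 11 |
| Chosen adaptively | $\Theta(1)$ | Corollary 12 |

The known lower bound cannot be attained with a fixed mechanism, but almost all of the gap left by CTB can be removed.

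These results have three limitations. The hard instance needs an extremely large number of arms, so the separation is of theoretical interest only. The upper bounds are asymptotic in $\delta$, and Plan-And-Verify has large lower-order terms. Finally, the leading constant is exact only as $\epsilon\to0$. Finding it for each $\epsilon$, and designing a practical Top Two rule for TRR, are open problems.

## Appendix A. Outline

Appendix B proves (2) and Lemma 3. Appendix C proves the lower bounds. Appendix D proves Lemma 8. Appendix E proves the remaining results of Section 4.

## Appendix B. Preliminary Results

**Proof of (2).** The map $p\mapsto p\log(p/q)-p+q$ and its derivative vanish at $q$, and its second derivative is $1/p$. Hence
$$\int\frac{(p-q)^2}{2\max\{p,q\}}\le\mathrm{KL}(P\|Q)\le\int\frac{(p-q)^2}{2\min\{p,q\}} \tag{6}$$
for laws with densities $p$ and $q$.

Let $t=\mathrm{TV}(\kappa,\lambda)$, and write $\kappa=(1-t)\kappa_0+t\kappa_1$ and $\lambda=(1-t)\kappa_0+t\kappa_2$. Let $q_-$ be the minimum of the densities of the three laws $\kappa_i^{\mathcal M}$. By privacy, all three densities lie in $[q_-,e^\epsilon q_-]$. So the densities of $\kappa^{\mathcal M}$ and $\lambda^{\mathcal M}$ are at least $q_-$ and differ by at most $t(e^\epsilon-1)q_-$. Apply (6) and $\int q_-\le1$. ∎

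**Proof of Lemma 3.** (a) Since $0\le h_\eta\le1$, we have $\mathrm{TV}(\kappa,\lambda)\ge\kappa(h_\eta)-\lambda(h_\eta)$. With (5), this gives the inequality $\ge$.

Conversely, let $Y=1-X$ with $X\sim\kappa$, and let $v=1-u$, so that $0<v<\mathbb E[Y]$. Set $\eta=\inf\{y:\mathbb E[Y\mathbf 1\{Y\le y\}]\ge v\}\in[v,1]$. Then
$$\mathbb E[Y\mathbf 1\{Y<\eta\}]\le v\le\mathbb E[Y\mathbf 1\{Y\le\eta\}].$$
Move to $Y=0$ all the mass above $\eta$, and enough of the atom at $\eta$ to make the mean of $Y$ equal to $v$. If the moved mass is $p$, then $\mathbb E[\min\{Y,\eta\}]=v+\eta p$. Hence $d(\kappa,u)\le p=\kappa(h_\eta)-v/\eta$.

(b) Take $w_a$ proportional to $g_a^{-2}$. Every alternative has $m(\lambda_{a^\star})\le u$, or $m(\lambda_b)\ge u$ for some $b\ne a^\star$. In both cases some arm $a$ has $\mathrm{TV}(\nu_a,\lambda_a)\ge g_a$. The sum in (3) is therefore at least $1/\sum_ag_a^{-2}$. ∎

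## Appendix C. Lower Bounds

We may assume that the expected stopping times are finite.

### C.1 Proof of Proposition 4

Let $v=1/(4\sqrt K)$. The best arm is $\langle1-v\rangle$, and all other arms are $\langle1-4v\rangle$. The level $1-2v$ and the scales $4v$ give a certificate with $g_{a^\star}=v$ and $g_b=1/2$. Thus $T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)\le20K$.

Replacing a sub-optimal arm by $\langle1-v/2\rangle$ makes it the best arm and shifts its reward by at most $K^{-1/2}$. For both mechanisms, the outputs at $x$ and $x'$ have KL divergence at most $(e^\epsilon-1)^2(x-x')^2/2$. For CTB, this is (2) applied to Bernoulli inputs with means $x$ and $x'$. For Laplace noise, the divergence equals $y+e^{-y}-1\le y^2/2$ with $y=\epsilon|x-x'|$.

Lemma 1 gives $\mathbb E[N_b]\ge2KL_\delta/(e^\epsilon-1)^2$. Sum over the $K-1$ sub-optimal arms. ∎

### C.2 Proof of Lemma 6

*Step 1: a Hilbert-type inequality.* For $\varphi\in\mathbb R^{J-1}$, let
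$$e_s(\varphi)=\frac1H\sum_{k=1}^Wc_k(\varphi_{s+1-k}-\varphi_{s+k}).$$
We claim that, for every constant $c$,
$$\frac1N\sum_{s\in S}e_s(\varphi)^2\le\frac\Lambda J\sum_{i=1}^{J-1}(\varphi_i-c)^2. \tag{7}$$

Subtracting $c$ does not change $e_s$, so take $c=0$ and extend $\varphi$ by zero to $\mathbb Z$. The map $\varphi\mapsto(He_s(\varphi))_{s\in\mathbb Z}$ is a convolution. Its symbol at frequency $\omega$ has modulus
$$2\Big|\sum_{k=1}^Wc_k\sin\big((k-\tfrac12)\omega\big)\Big|=\pi\,\Big|\frac4\pi\sum_{n\text{ odd},\ n<2W}\Big(1-\frac n{2W}\Big)\frac{\sin(n\omega/2)}n\Big|.$$
The expression in the last absolute value is a Fejér mean of the square wave $\operatorname{sign}(\sin(\cdot))$, so it lies in $[-1,1]$. Parseval's identity gives $H^2\sum_se_s(\varphi)^2\le\pi^2\sum_i\varphi_i^2$. Finally,
$$H=1+\sum_{k=2}^W\frac1{k-1/2}\ge\log W,$$
and $J/N=1+2W/N$. This proves (7).

*Step 2: contraction.* Integrals below are with respect to $\mathcal M(\cdot\mid1)$. Let $q_i$ be the density of $\mathcal M(\cdot\mid x_i)$. The densities of $\kappa_s^{\mathcal M}$ and $\lambda_s^{\mathcal M}$ differ by $p_se_s(q)$.

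Let $q_-=\min\{1,q_1,\dots,q_{J-1}\}$. Both densities are at least $q_-$, and $q_-\le q_i\le e^\epsilon q_-$. Apply (6), then (7) pointwise with $c=(1+e^\epsilon)q_-/2$. The average in the lemma is at most
$$\int\frac{\Lambda(e^\epsilon-1)^2q_-^2/4}{2q_-}\le\frac{\Lambda(e^\epsilon-1)^2}8=\frac\Lambda2e^\epsilon\sinh^2\frac\epsilon2 .$$

For the second bound, both densities are also at least $1-p_s$. Since $q_i\in[e^{-\epsilon},e^\epsilon]$ and $\int q_i=1$, expanding $\int(e^\epsilon-q_i)(q_i-e^{-\epsilon})\ge0$ gives
$$\int(q_i-1)^2\le(e^\epsilon-1)(1-e^{-\epsilon})=4\sinh^2\frac\epsilon2.$$
Apply (6), then (7) with $c=1$. ∎

### C.3 Proof of Theorem 5

Let $N$ be the largest integer with $N^{6N+2}\le K$, and assume $N\ge4$. Then $W\le N$, so $N^{2J+2}\le K$. Also $\log N=(1+o(1))\ell_K$, so
$$\Lambda=(\pi^2+o(1))/\ell_K^2 .$$

*Step 1: the instance.* Set
$$v=N^{-J-1},\qquad p_s=N^{s-J},\qquad K'=N^{2J}\lfloor KN^{-2J}\rfloor\in[K/2,K].$$
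The instance has:

- one arm with law $\langle1-2v\rangle$;
- for each $s\in S$, exactly $K'p_s^2$ arms with law $\kappa_s$;
- the law $\langle1/2\rangle$ on all remaining arms.

The numbers $K'p_s^2$ are integers. Since $\max_sp_s=N^{-W-1}$, their sum is at most $2KN^{-2W-2}\le K-1$. The instance is therefore well defined.

The law $\alpha_s$ is supported on $\{1-x\ge N^{-s}\}$, and $\beta_s$ on $\{0<1-x\le N^{-s-1}\}$. Hence
$$m(\kappa_s)\le1-Nv<1-2v<1-v\le m(\lambda_s)<1 .$$
So the first arm is the best, and replacing one arm of law $\kappa_s$ by $\lambda_s$ gives an alternative instance.

*Step 2: a certificate.* Take the level $u=1-3v$. The best arm has margin $v$. An arm $\langle1/2\rangle$ has margin at least $1/3$ at scale $1$. An arm $\kappa_s$ has margin $p_s-3vN^s=p_s(1-3/N)$ at scale $N^{-s}$. Since $v^{-2}\le K$, the cost $\bar T$ satisfies
$$T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)\le\bar T\le10K+\frac{NK'}{(1-3/N)^2}=(1+o(1))NK'. \tag{8}$$

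*Step 3: change of measure.* Let $r_s=p_s^{-2}\,\mathrm{KL}(\kappa_s^{\mathcal M}\|\lambda_s^{\mathcal M})$. By Lemma 1, each arm of law $\kappa_s$ is sampled at least $L_\delta/(p_s^2r_s)$ times in expectation. Summing over arms and using the convexity of $r\mapsto1/r$,
$$\mathbb E_{\boldsymbol\nu}[\tau_\delta]\ge K'L_\delta\sum_{s\in S}\frac1{r_s}\ge\frac{NK'L_\delta}{N^{-1}\sum_sr_s}.$$
Since $p_s\le1/N$, Lemma 6 gives
$$\mathbb E_{\boldsymbol\nu}[\tau_\delta]\ge\frac{2(1-1/N)\,NK'L_\delta}{\Lambda\sinh^2(\epsilon/2)\min\{e^\epsilon,4\}} .$$
Conclude with (8) and the value of $\Lambda$. ∎

### C.4 Proof of Proposition 7

Keep the same $N$. For $s\in S$, let $\boldsymbol\nu^s$ have best arm $\langle1-2N^{-s-1}\rangle$ and $K-1$ arms with law $\alpha_s$. The level $1-3N^{-s-1}$ and the scale $N^{-s}$ give
$$T^\star_{\mathrm{TV}^2}(\boldsymbol\nu^s)\le N^{2s+2}+K(1-3/N)^{-2}=(1+o(1))K,$$
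uniformly in $s$. Replacing a sub-optimal arm $b$ by $\beta_s$ gives an alternative $\boldsymbol\lambda^{s,b}$.

Let $r(\mathcal M,s)=\mathrm{KL}(\alpha_s^{\mathcal M}\|\beta_s^{\mathcal M})$. By Lemma 6 with $p_s=1$, its average over $s$ is at most $\bar r\triangleq\Lambda(e^\epsilon-1)^2/8$. It suffices to prove
$$\liminf_{\delta\to0}\max_s\frac{\mathbb E_{\boldsymbol\nu^s}[\tau_\delta]}{\log(1/\delta)}\ge\frac{K-1}{\bar r}.$$

*Dependence on the arm.* Lemma 1 gives $\mathbb E_{\boldsymbol\nu^s}[\tau_\delta]\ge L_\delta\sum_{b\ne a^\star}1/r(\mathcal M_b,s)$. Average over $s$ and use convexity.

*Dependence on the round.* Fix $\zeta\in(0,1)$, and set $L=\log(1/\delta)$ and $n=\lfloor(1-\zeta)(K-1)L/\bar r\rfloor$. Choose $s$ with $\sum_{t\le n}r(\mathcal M_t,s)\le n\bar r$, and work under $\boldsymbol\nu^s$.

The log-likelihood ratio against $\boldsymbol\lambda^{s,b}$ at time $\min\{n,\tau_\delta\}$ can be written $U_b+X_b$, where
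$$U_b=\sum_{t\le\min\{n,\tau_\delta\}}\mathbf 1\{a_t=b\}\,r(\mathcal M_t,s)$$
and $X_b$ is a sum of martingale differences. Each report has log-likelihood ratio in $[-\epsilon,\epsilon]$, so $\mathbb E[X_b^2]\le n\epsilon^2$. Since $\sum_bU_b\le n\bar r$, on every trajectory some $b$ has $U_b\le(1-\zeta)L$.

Let $E$ be the event of stopping by round $n$ and recommending $a^\star$. It has probability at most $\delta$ under each $\boldsymbol\lambda^{s,b}$. A change of measure gives
$$\mathbb P\big(E,\ U_b+X_b\le(1-\zeta/2)L\big)\le\delta^{\zeta/2}.$$
By Chebyshev's inequality and a union bound over $b$,
$$\mathbb P(\tau_\delta\le n)\le\delta+K\Big(\delta^{\zeta/2}+\frac{4n\epsilon^2}{\zeta^2L^2}\Big).$$
The right side tends to $0$ with $\delta$. Use $\mathbb E[\tau_\delta]\ge n\,\mathbb P(\tau_\delta>n)$, then let $\zeta\to0$. ∎

## Appendix D. Proof of Lemma 8

*Step 1: the spectrum.* Given $R$, we have $\mathbb E[f_if_j\mid R]=e^{-R|i-j|}$. The Fourier transform of $e^{-R|\cdot|}$ is $2R/(R^2+\omega^2)$. Averaging over $R$ gives
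$$\mathbb E\Big[\Big(\sum_jz_jf_j\Big)^2\Big]=\frac1{2\pi}\int_{\mathbb R}\Phi(\omega)\Big|\sum_jz_je^{\mathrm i\omega j}\Big|^2d\omega,$$
where
$$\Phi(\omega)=\frac1{\log G}\int_{1/G}^1\frac{2\,dR}{R^2+\omega^2}=\frac2{|\omega|\log G}\arctan\frac{(1-1/G)|\omega|}{\omega^2+1/G}.$$
The function $1/y-\cot y$ increases on $(0,\pi/2]$ up to the value $2/\pi$. Hence $1/\arctan y\le2/\pi+1/y$ for all $y>0$. Since $G\ge2$,
$$\frac1{\Phi(\omega)}\le\log G\,\Big(\frac{|\omega|}\pi+\omega^2+\frac1G\Big). \tag{9}$$

*Step 2: a test function.* Let $\psi$ equal $1$ on $[k-G,k]$ and $0$ outside $(k-2G,k+1)$, and interpolate linearly in between. Then $\psi(i)=\mathbf 1\{i\le k\}$ for $0\le i\le G$. Fourier inversion and the Cauchy–Schwarz inequality give
$$\Big(\sum_{i\le k}z_i\Big)^2\le\Big(\frac1{2\pi}\int\frac{|\hat\psi|^2}{\Phi}\Big)\,\mathbb E\Big[\Big(\sum_iz_if_i\Big)^2\Big].$$

*Step 3: its norm.* We have $|\hat\psi|\le\int\psi\le2G$. Since $\psi'=G^{-1}\mathbf 1_{[k-2G,k-G]}-\mathbf 1_{[k,k+1]}$, we also have
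$$|\omega\hat\psi(\omega)|\le\frac2{G|\omega|}+\min\Big\{1,\frac2{|\omega|}\Big\}.$$
Splitting the integral at $1/G$ and $1$,
$$\int_0^\infty\omega|\hat\psi|^2\,d\omega\le2+\int_{1/G}^1\Big(1+\frac2{G\omega}\Big)^2\frac{d\omega}\omega+\int_1^\infty\frac{9\,d\omega}{\omega^3}\le\log G+12.5 .$$
Moreover, $\int(\psi')^2=1+1/G\le3/2$ and $G^{-1}\int\psi^2=(4G+1)/(3G)\le3/2$. By (9) and Plancherel's identity,
$$\frac1{2\pi}\int\frac{|\hat\psi|^2}\Phi\le\log G\,\Big(\frac{\log G+12.5}{\pi^2}+3\Big)\le\Gamma^2. \qquad ∎$$

## Appendix E. Upper Bounds

### E.1 Proof of Lemma 9

*Step 1: wrong recommendations.* Condition on the plan of a phase, and suppose that its candidate $a$ is not the best arm. If $\mu_a\le u$, set $b=a$. Otherwise $\mu^\star>u$, and we set $b=a^\star$. In both cases $\nu_b$ is feasible in the infimum defining $D_b$, so
$$D_b(\hat Q_{b,n})\le\mathrm{KL}(\hat Q_{b,n}\|\nu_b^{\mathcal M_b}).$$

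For an empirical law on at most $Z$ symbols, the method of types gives $\mathbb P(n\,\mathrm{KL}(\hat Q_n\|Q)\ge y)\le(n+1)^Ze^{-y}$ (Cover and Thomas, 2006, Theorem 11.2.1). So arm $b$ passes with probability at most $\sum_{n\ge1}(n+1)^{-2}e^{-L}\le e^{-L}$. Summing over phases, the probability of a wrong recommendation is at most $\sum_{k\ge1}(\delta/2)^k\le\delta$.

*Step 2: stability of values.* Discard the outputs of probability zero. By privacy, every remaining output has probability at least some $q_{\min}>0$ under all inputs. Hence $D_b\le\log(1/q_{\min})$, and $Q\mapsto\mathrm{KL}(Q\|\lambda^{\mathcal M})$ is continuous uniformly in $\lambda$ and $\mathcal M$.

Write $V^\star=V^\star(\boldsymbol\nu)$ and fix $\zeta\in(0,V^\star/5)$. There is $r>0$ such that $\|Q-Q'\|_\infty\le r$ implies $|D_b(Q)-D_b(Q')|\le\zeta$, for every plan and every arm.

Lowering each $D_b$ by at most $\zeta$ lowers a value $V$ by at most $\zeta$. This is clear if $V\le\zeta$. Otherwise, $D_b\ge V$ gives $D_b-\zeta\ge(1-\zeta/V)D_b$.

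*Step 3: one phase.* Let $L\ge1/\zeta$, and suppose that all empirical laws in line 1 of Algorithm 2 are within $r$ of the true laws. By Step 2, the selected plan has true value at least $V^\star-3\zeta$. Write $D_b$ for its true divergences, and set
$$n_b=\Big\lceil\frac{(1+\zeta)L}{D_b-\zeta}\Big\rceil .$$
Then
$$\sum_bn_b\le\frac{(1+\zeta)L}{V^\star-4\zeta}+K,\qquad n_b\ge\frac{L}{\log(1/q_{\min})}.$$

For $L$ larger than a constant, $n_b\le L^2$ and $(Z+2)\log(n_b+1)\le\zeta L$. Arm $b$ then passes within $n_b$ reports whenever $\hat Q_{b,n_b}$ is within $r$ of the true law.

By Hoeffding's inequality, there are $C,c>0$, independent of $L$, with the following property. Except with probability $Ce^{-c\sqrt L}$, the algorithm stops in this phase and uses at most $(1+\zeta)L/(V^\star-4\zeta)+O(\sqrt L)$ reports in it. Enlarging $C$ covers small values of $L$.

*Step 4: all phases.* A phase always uses at most $C'L^2$ reports, for a constant $C'$. Phase $k+1$ is reached only if phase $k$ fails. With $L_k=k\log(2/\delta)$,
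$$\mathbb E_{\boldsymbol\nu}[\tau_\delta]\le\frac{(1+\zeta)L_1}{V^\star-4\zeta}+O(\sqrt{L_1})+CC'\sum_{k\ge1}(L_k^2+L_{k+1}^2)e^{-c\sqrt{L_k}}.$$
The series converges, so the algorithm stops almost surely and is $\delta$-correct by Step 1. The series also tends to $0$ as $\delta\to0$. Divide by $\log(1/\delta)$, take the limit superior, and let $\zeta\to0$. ∎

### E.2 Proof of Lemma 10

Write $T=T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)$, and let $w$ attain the maximum in (3). All plans below have candidate $a^\star$.

*Case 1: $\mu^\star<1/2$.* Mixing $\nu_b$ with $\langle1\rangle$ raises its mean to $\mu^\star$ at TV distance at most $\Delta_b/(1-\mu_b)\le2\Delta_b$. So $4w_b\Delta_b^2\ge1/T$, and therefore $\sum_{b\ne a^\star}\Delta_b^{-2}\le4T$.

Take $u=\mu^\star-\frac12\min_{b\ne a^\star}\Delta_b$, and use mechanism (i) on all arms. This plan gives
$$\frac1{V^\star(\boldsymbol\nu)}\le\frac8A\sum_{b\ne a^\star}\Delta_b^{-2}\le\frac{32T}A\le\frac{16T}{A\xi}.$$

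*Case 2: $\mu^\star\ge1/2$.* Set
$$t=\sqrt{\xi/T}<1,\qquad u_0=(1-t)\mu^\star,\qquad u=(1-t/2)\mu^\star .$$
Then $\mu^\star-u=u-u_0\ge t/4$.

Fix $b\ne a^\star$ and let $d_b=d(\nu_b,u_0)$. Replace the best arm by $(1-t)\nu_{a^\star}+t\langle0\rangle$, which has mean $u_0$. Replace arm $b$ by any law with mean at least $u_0$. Then (3) gives $1/T\le t^2+w_bd_b^2$. Hence $d_b>0$ and
$$\sum_{b\ne a^\star}d_b^{-2}\le\frac T{1-\xi}. \tag{10}$$

The function $F_b(\eta)=\mathbb E_{\nu_b}[\min\{1-X,\eta\}]-(1-u_0)$ is non-decreasing. By Lemma 3(a), $F_b(\eta^\star)=d_b\eta^\star$ for some $\eta^\star\in(0,1]$. Let $\eta_j$ be the smallest grid point that is at least $\eta^\star$. At level $u$ and scale $\eta_j$, arm $b$ has margin
$$g_b=\nu_b(h_{\eta_j})-\frac{1-u}{\eta_j}=\frac{F_b(\eta_j)+u-u_0}{\eta_j}\ge\frac{d_b\eta^\star+t/4}{\eta_j}.$$

If $j<G-1$, then $\eta_j\le(1+\xi)\eta^\star$ and $g_b\ge d_b/(1+\xi)$. If $j=G-1$, then $\eta_j\le1/K$ and $g_b\ge Kt/4$. With (10),
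$$\sum_{b\ne a^\star}g_b^{-2}\le\frac{(1+\xi)^2\,T}{1-\xi}+\frac{16T}{K\xi}.$$

Use mechanism (i) on the best arm, and mechanism (ii) for the selected scale on each other arm. By (5), $D_b\ge Bg_b^2$. Also $D_{a^\star}\ge At^2/16=A\xi/(16T)$. Summing the reciprocals proves the lemma. ∎

### E.3 Proof of Theorem 11

Let $\bar\kappa$ and $\bar\lambda$ be the laws of the rounded index under $\kappa$ and $\lambda$, and let $z=\bar\kappa-\bar\lambda$. The ramp $h_{\eta_j}$ is affine between consecutive grid points, so
$$\kappa(h_{\eta_j})=\sum_i\bar\kappa_i\min\{\eta_i/\eta_j,1\}.$$
The sequence $\min\{\eta_i/\eta_j,1\}$ is non-increasing, from $1$ at $i=0$ to $0$ at $i=G$. It is thus a convex combination of the sequences $\mathbf 1\{i\le k\}$ with $k<G$. Therefore
$$|\kappa(h_{\eta_j})-\lambda(h_{\eta_j})|\le\max_{k<G}\Big|\sum_{i\le k}z_i\Big|. \tag{11}$$

*TRR.* Condition on the branch and on $f$, and apply (1):
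$$\mathrm{KL}(\kappa^{\mathcal M}\|\lambda^{\mathcal M})\ge2\xi\theta^2(m(\kappa)-m(\lambda))^2+\frac{(1-\xi)\theta^2}2\,\mathbb E\Big[\Big(\sum_iz_if_i\Big)^2\Big].$$
By Lemma 8 and (11), Lemma 10 applies with $A=2\xi\theta^2$ and $B=(1-\xi)\theta^2/(2\Gamma^2)$. Lemma 9 then gives $\delta$-correctness and the explicit bound
$$\limsup_{\delta\to0}\frac{\mathbb E_{\boldsymbol\nu}[\tau_\delta]}{\log(1/\delta)}\le\Big[\frac{2\Gamma^2}{1-\xi}\Big(\frac{(1+\xi)^2}{1-\xi}+\frac{16}{K\xi}\Big)+\frac8{\xi^2}\Big]\frac{T^\star_{\mathrm{TV}^2}(\boldsymbol\nu)}{\theta^2}.$$
For large $K$, we have $\xi^{-2}=\ell_K$ and $\log G=(1+o(1))\ell_K$. The bracket is thus $(2/\pi^2+o(1))\ell_K^2$.

*The second mechanism.* Keep the CTB branch and the rounding. Identify $\{0,\dots,G\}$ with the first leaves of a binary tree of depth $D=\lceil\log_2(G+1)\rceil$, and let $\gamma=1/(e^\epsilon+1)$.

The user reports a uniform depth in $\{1,\dots,D\}$ and one independent bit for each node at that depth. The bit has mean $1/2$ for the node containing her index, and mean $\gamma$ for the other nodes. This is the unary encoding of Wang et al. (2017). Changing the index affects at most two bits and changes output probabilities by a factor at most $(1-\gamma)/\gamma=e^\epsilon$. So the mechanism is $\epsilon$-local DP.

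A prefix $\{0,\dots,k\}$ with $k<G$ is a disjoint union of nodes $P_l$, at most one at each depth $l$. The bit of $P_l$ has mean $y_l=\gamma+\theta\bar\kappa(P_l)/2$ under $\kappa$, and mean $y'_l=\gamma+\theta\bar\lambda(P_l)/2$ under $\lambda$. Disjointness gives $\sum_l\max\{y_l,y'_l\}\le D\gamma+1$. By data processing, (6) and the Cauchy–Schwarz inequality,
$$\mathrm{KL}(\kappa^{\mathcal M}\|\lambda^{\mathcal M})\ge\frac{1-\xi}D\sum_l\frac{(y_l-y_l')^2}{2\max\{y_l,y_l'\}}\ge\frac{(1-\xi)\theta^2}{8D(D\gamma+1)}\Big(\sum_{i\le k}z_i\Big)^2 .$$

By (11), Lemma 10 applies with $B$ equal to this coefficient and $A=2\xi\theta^2$. We have $\gamma/\theta^2\le1/(2\sinh^2(\epsilon/2))$ and $D=(1+o(1))\ell_K/\log2$. For fixed $\epsilon$, the bracket in Lemma 10 is therefore at most
$$\Big(\frac4{\log^22}+o(1)\Big)\frac{\ell_K^2}{\sinh^2(\epsilon/2)} .$$
Since $4/\log^22<9$, Lemma 9 concludes the proof. ∎

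### E.4 Proof of Corollary 12

By the varying-mechanism form of Lemma 1 and by (2), every interactive $\delta$-correct algorithm satisfies
$$\tfrac12(e^\epsilon-1)^2\sum_a\mathbb E[N_a]\,\mathrm{TV}(\nu_a,\lambda_a)^2\ge L_\delta$$
for all alternatives $\boldsymbol\lambda$. Taking $w_a=\mathbb E[N_a]/\mathbb E[\tau_\delta]$ in (3) gives the lower bound on $T_{\mathrm{int}}$.

Let $\mathcal R_\eta$ report a sign with mean $\theta(1-2h_\eta(x))$, so that $\mathcal R_1$ is CTB. By (1),
$$\mathrm{KL}(\kappa^{\mathcal R_\eta}\|\lambda^{\mathcal R_\eta})\ge2\theta^2(\kappa(h_\eta)-\lambda(h_\eta))^2 .$$
Apply Lemmas 9 and 10 to the menu $\{\mathcal R_{\eta_j}\}_{j<G}$, with $\xi=1/2$ and $A=B=2\theta^2$. The bracket is at most $(4.5+16+32)/(2\theta^2)\le27/\theta^2$. This gives the upper bound on $T_{\mathrm{int}}$.

Dividing Theorem 11 by the lower bound on $T_{\mathrm{int}}$ gives the upper bound on the ratio.

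For the lower bound on the ratio, take the instance of Theorem 5 and its certificate of cost $\bar T$. Use the menu formed by $\mathcal R_1$ and the mechanisms $\mathcal R_\eta$ at the scales of that certificate. Since the menu contains CTB, $V^\star>0$ on every instance. Lemma 9 and (5) give $T_{\mathrm{int}}\le\bar T/(2\theta^2)$, while Theorem 5 gives
$$T_{\mathrm{fix}}\ge\Big(\frac8{\pi^2}-o(1)\Big)\frac{\ell_K^2\,\bar T}{(e^\epsilon-1)^2}.$$
Divide, using $\theta=(e^\epsilon-1)/(e^\epsilon+1)$. ∎
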